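# Hiding a true regressor from global sensitivity analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small the total sensitivity index of BIC can be for a regressor that is strongly significant in the unrestricted regression. Over designs with bounded condition number and at most $r$ true regressors, the worst-case index has order $r^{-2k}$, up to a logarithmic factor, whatever the number of candidate regressors. The integer $k$ is found in closed form, and it also governs the sample size needed to distinguish the regressor from noise. Drawing the inclusion probability at random removes the dependence on $r$.

## 1. Introduction

Averaging over many specifications is a common way to judge a regressor. It appears in growth empirics, see e.g. Sala-i-Martin (1997), in the Shapley decomposition of $R^2$, see e.g. Grömping (2007) and Verdinelli and Wasserman (2023), and in the random subspace method of Mielniczuk and Teisseyre (2014).

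Becker, Paruolo and Saltelli (2014, hereafter BPS) proposed a measure of this kind based on global sensitivity analysis; see also Becker et al. (2021). They include each regressor with probability one half and order the regressors by the total sensitivity index of BIC. The method performs well on the designs of Hoover and Perez (1999). When true and irrelevant regressors are uncorrelated, BPS show that the index converges to zero for an irrelevant regressor and to a positive constant for a true one. They do not quantify this constant.

Its size matters, because omitted regressors can cancel the effect of an included one. The screening literature usually excludes such cancellation by assumption, see e.g. Fan and Lv (2008) and Bühlmann et al. (2010), or handles it by further rounds of selection, see Chudik et al. (2018). Uhler et al. (2013) show that assumptions of this type can be restrictive. The total sensitivity index averages over all specifications, so exact cancellation is impossible. However, the specifications that contain every true regressor form an exponentially small fraction of the total.

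The question of this paper is: "How well can a strongly significant regressor hide from the total sensitivity index?" We are not aware of earlier work on it.

The answer is that, at a fixed condition number, the index can be polynomially small in the number $r$ of true regressors, and no smaller. The worst-case order is $r^{-2k+o(1)}$, where $k$ is an integer. It increases by one each time the regressor's partial correlation in the unrestricted model falls to the next of an explicit sequence of thresholds. No sparsity, incoherence or faithfulness condition is used, and irrelevant regressors may be correlated with true ones.

Two further results follow. In the worst case the index needs $r^{k+o(1)}$ observations to distinguish the regressor from pure noise. On the other hand, a small change in how specifications are drawn gives a bound that does not depend on $r$, and we find its exact order.

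Section 2 sets up the problem and Section 3 describes the approach. Section 4 reports the results and Section 5 concludes. Appendix A proves the main theorem, and Appendix B proves the two further results.

## 2. Problem definition

This section defines the index, the class of designs and a benchmark.

### 2.1. Sensitivity measures in regression

A *design* is a positive definite covariance matrix $\Sigma$ of $(y,x_1,\dots,x_p)$. Write the linear projection of $y$ on the regressors as
$$y=\beta_1x_1+\dots+\beta_px_p+\varepsilon,\qquad \operatorname{Var}(\varepsilon)=\sigma^2 .$$
The true regressors are those in $\mathbb T=\{j:\beta_j\ne0\}$, and $r_0=|\mathbb T|$. For a set $A$ of regressors other than $i$, let $\rho_i(A)$ be the partial correlation of $y$ and $x_i$ given $x_A$. We write $\rho_i$ when $A$ contains all the other regressors.

In a sample of size $n$, a specification $\gamma\in\{0,1\}^p$ has BIC equal to $q(\gamma)=\log\hat\sigma^2_\gamma+n^{-1}\log n\sum_j\gamma_j$. Let $\mathbb E$ denote the uniform average over specifications, and let $V$ be the corresponding variance of $q$. By Lemma 1 in BPS, the total sensitivity index is $S_{Ti}=\sigma^2_{Ti}/V$, where
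$$\sigma_{Ti}^2=\frac14\,\mathbb E\Big(\log\big(1-\hat\rho_i(A)^2\big)+\frac{\log n}{n}\Big)^2. \tag{1}$$
Here $\hat\rho_i(A)$ is the sample partial correlation. For a fixed design with consistently estimated covariances, $\sigma^2_{Ti}$ converges to
$$c_i=\tfrac14\,\mathbb E\log^2\big(1-\rho_i(A)^2\big). \tag{2}$$
The limit $V_\infty$ of $V$ is common to all regressors, so it does not affect their ordering.

### 2.2. A class of designs

Let $x_1$ be the regressor of interest. For $\kappa>1$ and $\rho>0$, let $\mathcal D(\kappa,\rho,r)$ contain all designs, with any $p$, such that
$$\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa,\qquad |\rho_1|\ge\rho,\qquad r_0\le r .$$
The indices do not depend on units of measurement, so the first condition need only hold after some rescaling of the variables. The second says that $x_1$ is strong: its $t$-ratio in the unrestricted model grows like $\sqrt n$. The object of study is
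$$\underline c(r)=\inf_{\mathcal D(\kappa,\rho,r)}c_1 .$$

Every residual variance of $y$ lies between the extreme eigenvalues of $\Sigma$. Hence $1-\rho_i(A)^2\ge1/\kappa$, and
$$\rho_i(A)^2\le-\log\big(1-\rho_i(A)^2\big)\le\kappa\rho_i(A)^2,\qquad c_i\le V_\infty\le\tfrac14\log^2\kappa. \tag{3}$$

### 2.3. Benchmark

If $A\supseteq\mathbb T\setminus\{1\}$, then $\rho_1(A)^2/(1-\rho_1(A)^2)$ equals $\beta_1^2/\sigma^2$ times the residual variance of $x_1$ given $x_A$. That variance is smallest in the unrestricted model, so
$$|\rho_1(A)|\ge|\rho_1|\quad\text{whenever }A\supseteq\mathbb T\setminus\{1\}. \tag{4}$$
Counting only these specifications gives
$$\mathbb E\rho_1(A)^2\ge2^{1-r}\rho^2,\qquad c_1\ge2^{-r-1}\rho^4. \tag{5}$$
This is the elementary quantitative form of the positivity statement in Lemma 4 of BPS.

## 3. Approach

This section gives an example and an informal guide to the proofs.

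### 3.1. A single cancellation

Let $x_2,\dots,x_p,\eta,\varepsilon$ be uncorrelated with unit variance, and set
$$z=\frac{x_2+\dots+x_p}{\sqrt{p-1}},\qquad x_1=z+\eta,\qquad y=x_1-3z+\varepsilon .$$
The condition number does not depend on $p$. If a fraction $f$ of $x_2,\dots,x_p$ is omitted, then
$$\rho_1(A)=\frac{1-2f}{\sqrt{(1+f)(2+4f)}} .$$
Thus $\rho_1=1/\sqrt2$. But $f$ is close to $1/2$ in almost every specification, and $c_1\sim1/(48p^2)$.

### 3.2. Chains of cancellations

One can link $k$ blocks of regressors so that $|\rho_1(A)|$ is bounded by a multiple of $\prod_{s=1}^k|f_s-1/2|$, where $f_s$ is the omitted fraction of block $s$. Then $c_1=O(r^{-2k})$. At a fixed condition number, each extra link reduces the largest attainable $|\rho_1|$.

The main task is to show that no other design achieves a larger exponent. We first show that a small index forces short walks from $y$ to $x_1$ to have small weight, in a matrix attached to each specification. We next show that this remains true when each step of the walk uses an independent specification. Averaging then gives moment conditions on one deterministic matrix, and these reduce the problem to polynomial approximation on an interval.

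Several of the tools are classical. For walk expansions in Gaussian models, see Malioutov et al. (2006). Demko et al. (1984) use Chebyshev approximation to bound distant entries of the inverse of a band matrix. Interpolation between identical and independent copies is standard in the study of fluctuations, see e.g. Chatterjee (2014).

## 4. Results

This section states the results. The formal theorems and their proofs are in the appendices.

### 4.1. The worst-case index

Define $a,b>0$ and the thresholds $\tau_0>\tau_1>\cdots$ by
$$\cosh a=\frac{\kappa+1}{\kappa-1},\qquad\cosh b=\frac{\kappa+3}{\kappa-1},\qquad\tau_k=\frac1{\cosh(a+kb)}. \tag{6}$$
The value $\tau_0=(\kappa-1)/(\kappa+1)$ is Wielandt's bound, the largest correlation compatible with condition number $\kappa$, see Eaton (1976). Each $\rho\in(0,\tau_0]$ satisfies $\tau_{k+1}<\rho\le\tau_k$ for exactly one integer, namely
$$k=\Big\lfloor\frac{\operatorname{arccosh}(1/\rho)-a}{b}\Big\rfloor. \tag{7}$$

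The main result, Theorem 7, is that for some $C=C(\kappa,\rho)$ and all $r\ge2$,
$$\boxed{\;\frac{1}{C\,(r\log r)^{2k}}\;\le\;\underline c(r)\;\le\;\frac{C}{r^{2k}}\;} \tag{8}$$
In particular, $\underline c(r)$ is bounded away from zero if and only if $\rho>\tau_1$. In that case
$$c_1\ge\frac14\Big(\frac{\rho-\tau_1}{1+\tau_1}\Big)^4. \tag{9}$$

| $\kappa$ | $\tau_0$ | $\tau_1$ | $\tau_2$ | $\tau_3$ | $\tau_4$ |
|---|---|---|---|---|---|
| 10 | 0.818 | 0.400 | 0.167 | 0.067 | 0.027 |
| 30 | 0.935 | 0.703 | 0.462 | 0.285 | 0.172 |
| 100 | 0.980 | 0.893 | 0.764 | 0.623 | 0.493 |

*Table 1. Thresholds in (6). For example, with $\kappa=30$ and $\rho=0.4$ the worst-case index is $r^{-4+o(1)}$.*

The numerator of the first-order sensitivity index obeys the same bounds (8). Accounting for interactions therefore does not improve the worst-case exponent.

Corollary 8 extends (8) to the normalized index $c_1/V_\infty$ when $\rho$ is not itself a threshold. BPS calibrate their test on the regressors with $S_{Ti}>0.01$, a set intended to contain all true regressors. When $\rho<\tau_1$, no fixed positive cutoff retains $x_1$ for all $r$.

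### 4.2. Sample size

Suppose the observations are independent and Gaussian, with $n\ge2p$. Let $x_p$ be pure noise, meaning that it is independent of all the other variables.

Theorem 9 shows that $S_{T1}/S_{Tp}\to\infty$ throughout the class if $n/\log n$ grows faster than $(r\log r)^k$. If $n/\log n$ grows more slowly than $r^k$, with $n\geq 2r+2$, there are designs for which $S_{T1}/S_{Tp}\to1$. In those designs $x_1$ has the same height as noise on a scree plot, although its $t$-ratio is of order $\sqrt n$.

### 4.3. Random inclusion probability

The example in Section 3.1 exploits the concentration of the model size near $p/2$. A remedy is to draw $\pi$ uniformly on $(0,1)$ before each specification, and then include each regressor with probability $\pi$. These are the Shapley weights, see Owen (1972). Let $c_1^*$ be (2) computed with these weights.

Theorem 10 shows that, with constants depending only on $\kappa$,
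$$\inf_{r}\ \inf_{\mathcal D(\kappa,\rho,r)}c_1^*\;\asymp\;\frac{\rho^4}{\log^2(e/\rho)}. \tag{10}$$
With no other regressors the value would have order $\rho^4$. Cancellation now costs only a squared logarithm in $\rho$, however many regressors there are. The same theorem gives the exact order $\rho^2/\log^2(e/\rho)$ for the smallest Shapley share of $R^2$.

## 5. Conclusions

In a well-conditioned design, a strong regressor can hide from the total sensitivity index only to a polynomial degree, and (7) gives that degree exactly. Randomizing the inclusion probability removes the loss at no extra cost per draw.

These are worst-case statements, and the extremal designs contain many weak true regressors. They are consistent with the good performance found by BPS in designs with at most five true regressors. Whether the logarithmic factor in (8) can be removed is left open.

## Appendix A: The worst-case exponent

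Lemma 1 represents the partial correlations. Lemmas 2 and 3 show that a small index forces certain matrix moments to be small. Lemmas 4 and 5 bound $|\rho_1|$ in terms of these moments, and Lemma 6 constructs extremal designs. Theorem 7 combines them. In the lemmas, $C$ depends only on $\kappa$ and $k$, and may change from line to line.

Give $y$ the index $0$, and scale $\Sigma$ so that $\Omega=\Sigma^{-1}$ satisfies $I\le\Omega\le\kappa I$ in the positive semidefinite order. Then
$$\Omega=I+W'W,\qquad W=(w_0,w_1,\dots,w_p),\qquad \sum_{j=0}^pw_jw_j'\le(\kappa-1)I. \tag{11}$$
Conversely, any such $W$, with any number of rows, defines a design with condition number at most $\kappa$.

Let $J=\{2,\dots,p\}$. For a set $B\subseteq J$ of *omitted* regressors, define
$$L(B)=\sum_{j\in B}w_jw_j',\qquad G(B)=(I+L(B))^{-1},\qquad H(B)=W'G(B)W,$$
and put $h(B)=H_{01}(B)$. Let $B^m$ be $B$ with the membership of $m$ reversed. For a function $\phi$ of $B$, write $\Delta_m\phi=\phi(B^m)-\phi(B)$.

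**Lemma 1** (Representation of partial correlations).

1. *One has $0\le H(B)\le\Omega-I$. In particular, each row of $H(B)$ has Euclidean norm at most $\kappa$.*
2. *One has $\rho_1(J\setminus B)=-h/\sqrt{(1+H_{00})(1+H_{11})}$. Hence $|h|/\kappa\le|\rho_1(J\setminus B)|\le|h|$.*
3. *One has $\Delta_mH_{jj'}=\theta_mH_{jm}H_{mj'}$, where $\theta_m=\theta_m(B)$ satisfies $1/\kappa\le|\theta_m|\le\kappa$. If $m\notin B$, then $|\theta_m|\le1$.*
4. *For each $d$, every entry of $H$ is uniformly within $\kappa e^{-d/\kappa}$ of a polynomial of degree at most $d$ in the indicators $1(j\in B)$.*

*Proof.* Part 1 follows from $0\le G\le I$.

The precision matrix of the variables outside $B$ is the Schur complement of $\Omega_{BB}$ in $\Omega$. By the Woodbury identity it equals the corresponding block of $I+H(B)$. This gives part 2.

Part 3 is the Sherman–Morrison formula. One has $\theta_m=-1/(1+H_{mm}(B))$ if $m\notin B$, and $\theta_m=1+H_{mm}(B^m)$ if $m\in B$.

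For part 4, truncate $G=\kappa^{-1}\sum_{s\ge0}(I-(I+L)/\kappa)^s$ after $s=d$. The remainder has norm at most $(1-1/\kappa)^{d+1}$. ∎

For $\mathbf j=(j_1,\dots,j_\ell)\in J^\ell$, set $j_0=0$ and $j_{\ell+1}=1$. Define the weight of this walk, and the sum of squared weights, by
$$P_{\mathbf j}(B)=\prod_{s=0}^{\ell}H_{j_sj_{s+1}}(B),\qquad F_\ell(B)=\sum_{\mathbf j\in J^\ell}P_{\mathbf j}(B)^2 .$$
Indices may repeat, and $F_0=h^2$.

**Lemma 2** (Weights of short walks). *For $p\ge2$ and $0\le\ell\le k$,*
$$\mathbb EF_\ell\le C(\log p)^\ell\big(\mathbb Eh^2+p^{-k-2}\big).$$

*Proof.* Fix $B$ and $\ell<k$, and put $\bar F_\ell=F_0+\dots+F_\ell$. Regard $j_1,\dots,j_\ell,m$ as $\ell+1$ formal labels, each ranging over $J$. A product $P$ of entries of $H$, indexed by these labels and by $0,1$, defines a multigraph on $\ell+3$ vertices with one edge per factor. Write $\|P\|^2$ for the sum of $P^2$ over all values of the labels.

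Call $P$ *reducible* if it has at most $2\ell+2$ factors, its graph is connected, and some path from $0$ to $1$ misses a label. For such a product,
$$\|P\|^2\le C\bar F_\ell. \tag{12}$$
To see this, extend the path to a spanning tree and bound each factor outside the tree by $\kappa$. Then sum out the leaves off the path, one at a time, using Lemma 1(1). What remains is $F_{\ell'}$ for some $\ell'\le\ell$.

For $Z\subseteq\{0,\dots,\ell\}$, let $P^Z$ be the weight of the walk obtained by inserting $m$ between $j_s$ and $j_{s+1}$ for every $s\in Z$. By Lemma 1(3),
$$\Delta_mP_{\mathbf j}=\sum_{Z\ne\varnothing}\theta_m^{|Z|}P^Z. \tag{13}$$
If $|Z|\ge2$, then $P^Z$ is reducible, because one can skip the part between the first and last insertion. If $Z=\{s\}$, then $\|P^Z\|^2=F_{\ell+1}$.

The single insertions are nearly orthogonal. For $s<t$, exchange the factor $H_{j_sm}$ of $P^{\{s\}}$ with the factor $H_{j_sj_{s+1}}$ of $P^{\{t\}}$. Their product is unchanged, and the two graphs become:

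- the path $0,j_1,\dots,j_\ell,1$, with $m$ attached to $j_{s+1}$;
- the path $j_0,\dots,j_s,m,j_{t+1},\dots,j_{\ell+1}$, with the branch $j_t,\dots,j_{s+1}$ attached to $m$.

Both are reducible. By Cauchy–Schwarz and (12), $\sum_{\mathbf j,m}|P^{\{s\}}P^{\{t\}}|\le C\bar F_\ell$. Together with (13) and the bounds on $\theta_m$, this gives
$$F_{\ell+1}\le\Big\|\sum_{s=0}^\ell P^{\{s\}}\Big\|^2+C\bar F_\ell\le C\sum_{\mathbf j,m}(\Delta_mP_{\mathbf j})^2+C\bar F_\ell. \tag{14}$$

We now average over $B$. The Fourier expansion of a polynomial $\phi$ on the cube gives
$$\sum_m\mathbb E(\Delta_m\phi)^2\le4\deg(\phi)\,\mathbb E\phi^2,$$
see e.g. O'Donnell (2014, Chapter 2). Apply Lemma 1(4) with $d=\lceil\kappa(k+1)\log p\rceil$. Each $P_{\mathbf j}$ is then uniformly within $Cp^{-k-1}$ of a polynomial of degree at most $C\log p$. There are at most $p^k$ pairs $(\mathbf j,m)$, so
$$\sum_{\mathbf j,m}\mathbb E(\Delta_mP_{\mathbf j})^2\le C\log p\,\big(\mathbb EF_\ell+p^{-k-2}\big).$$
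Substitute this in (14) and use induction on $\ell$. ∎

Next define the averaged matrix and its moments,
$$\bar G=\mathbb EG(B),\qquad\mu_\ell=w_0'\bar G(I-\bar G)^\ell w_1 .$$

**Lemma 3** (Walks through independent specifications). *One has*
$$\sum_{\ell=0}^k|\mu_\ell|\le Cp^{k/2}\sum_{\ell=0}^k(\mathbb EF_\ell)^{1/2}.$$

*Proof.* Since $\mu_0=\mathbb Eh$, only $\ell\ge1$ needs attention.

For $\xi\in[0,1]$, draw sets $B_0,\dots,B_k$ as follows, independently for each $m\in J$. With probability $\xi$, the indicators $1(m\in B_s)$ are independent fair bits. Otherwise they all equal one fair bit. The resulting sets are exchangeable. For $1\le\ell\le k$, put
$$U_\ell(\xi)=p^{-\ell/2}\,\mathbb E_\xi\sum_{\mathbf j\in J^\ell}\prod_{s=0}^\ell\big|H_{j_sj_{s+1}}(B_s)\big| .$$

At $\xi=0$ the sets coincide, and Cauchy–Schwarz gives $U_\ell(0)\le(\mathbb EF_\ell)^{1/2}$. At $\xi=1$ they are independent. Since $LG=I-G$,
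$$\mu_\ell=\mathbb E_1\,w_0'G(B_0)\,L(B_1)G(B_1)\cdots L(B_\ell)G(B_\ell)\,w_1 .$$
Expanding each $L(B_s)$ gives $|\mu_\ell|\le p^{\ell/2}U_\ell(1)$. By Grönwall's inequality for $U_1+\dots+U_k$, it now suffices to prove
$$|U_\ell'(\xi)|\le C\sum_{\ell'=1}^{\ell}U_{\ell'}(\xi). \tag{15}$$

The derivative is a sum over $m\in J$. Its $m$-th term is the difference between two expectations, in which coordinate $m$ has independent bits and identical bits respectively. Fix $m$, $\mathbf j$ and all other coordinates, and write
$$|H_{j_sj_{s+1}}(B_s)|=|H_{j_sj_{s+1}}(B_s\setminus\{m\})|+1(m\in B_s)\,\delta_s .$$
By Lemma 1(3), $|\delta_s|\le|H_{j_sm}H_{mj_{s+1}}|$, evaluated at $B_s\setminus\{m\}$.

Expand the product over $s$, and let $Z$ be the set of factors contributing a $\delta_s$. Terms with $|Z|\le1$ cancel, because the two laws have the same marginals. Each remaining term is bounded by the absolute weight of the walk with $m$ inserted at the steps in $Z$. In this weight, the factors coming from step $s$ are evaluated at $B_s\setminus\{m\}$.

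The event that $m$ belongs to none of the sets has probability at least $2^{-k-1}$ and is independent of the other coordinates. Inside $\mathbb E_\xi$ we may therefore replace $B_s\setminus\{m\}$ by $B_s$, at the cost of a factor $2^{k+1}$.

Let $s=\min Z<t=\max Z$. Between its first and last insertion, the walk consists of loops from $m$ to $m$. These loops partition the labels $j_{s+1},\dots,j_t$, and each contains at least one label.

The sum of the absolute weights of a loop with $d$ labels is at most $\kappa^{d+1}p^{(d-1)/2}$. Indeed, its two end factors are vectors of norm at most $\kappa$. Its $d-1$ middle factors are matrices $(|H_{jj'}|)_{j,j'\in J}$, each of Frobenius norm at most $\kappa\sqrt p$. Summing over all the loops thus costs at most $Cp^{(t-s-1)/2}$.

What remains is the walk $j_0,\dots,j_s,m,j_{t+1},\dots,j_{\ell+1}$. It has $\ell'=\ell-(t-s)+1$ labels, with $1\le\ell'\le\ell$. Its steps use $B_0,\dots,B_s,B_t,\dots,B_\ell$, each once. By exchangeability, its expected sum is $p^{\ell'/2}U_{\ell'}(\xi)$. Finally,
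$$p^{-\ell/2}\,p^{(t-s-1)/2}\,p^{\ell'/2}=1,$$
which proves (15). ∎

Put $g_0=2/(\kappa+1)$ and $\omega(g)=\kappa+2-2/g$. The function $\omega$ increases from $1$ to $\kappa$ on $[g_0,1]$, and
$$(\omega(g)-1)\,g=(\kappa+1)(g-g_0). \tag{16}$$
The next lemma uses the classical Chebyshev–Markov rational functions, see Borwein and Erdélyi (1995, Section 3.5).

**Lemma 4** (Relative approximation of $\omega$). *For each $k\ge0$ there are a polynomial $Q_k$ of degree at most $k$ and points $g_0<g_1<\dots<g_{k+1}=1$ such that*
$$|\omega-Q_k|\le\tau_k\omega\ \text{ on }[g_0,1],\qquad(\omega-Q_k)(g_s)=(-1)^{s+1}\tau_k\omega(g_s).$$

*Proof.* Let $x(g)=(\kappa+3-2(\kappa+1)g)/(\kappa-1)$. This map sends $g_0$ to $1$, sends $1$ to $-1$, and sends the pole of $\omega$ to $\cosh b$. It sends the zero of $\omega$ to $\cosh b'$, where $b'>0$ and
$$\cosh b'=\frac{\kappa^2+\kappa+2}{\kappa^2+\kappa-2}.$$
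For $x=(\zeta+\zeta^{-1})/2$, define
$$\Phi(\zeta)=\zeta^k\frac{e^{-b'}-\zeta}{1-e^{-b'}\zeta},\qquad R(x)=\frac{\Phi(\zeta)+\Phi(\zeta)^{-1}}2 .$$
Since $\Phi(1/\zeta)=1/\Phi(\zeta)$, the function $R$ is rational in $x$. Its only finite pole is a simple one at $\cosh b'$, and it is $O(|x|^k)$ at infinity.

The function $\Phi$ is a real Blaschke product of degree $k+1$ with $\Phi(1)=-1$. Its argument increases by $(k+1)\pi$ along the upper unit semicircle. Hence $|R|\le1$ on $[-1,1]$, and $R$ takes the values $-1,1,-1,\dots$ at $k+2$ points running from $1$ to $-1$.

One has $\tanh^2(b/2)=2/(\kappa+1)$ and $\tanh^2(b'/2)=2/(\kappa(\kappa+1))$. Therefore
$$\Phi(e^{-b})=e^{-kb}\,\frac{\tanh(b/2)-\tanh(b'/2)}{\tanh(b/2)+\tanh(b'/2)}=e^{-kb}\,\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=e^{-a-kb},$$
so that $R(\cosh b)=1/\tau_k$.

Set $Q_k(g)=\omega(g)\{1-\tau_kR(x(g))\}$. The pole of each factor is cancelled by a zero of the other. Thus $Q_k$ is a polynomial of degree at most $k$, and it has the stated properties. ∎

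**Lemma 5** (An extension of Wielandt's inequality). *For each $k\ge1$,*
$$|\rho_1|\le\tau_k+C\sum_{\ell=0}^{k-1}|\mu_\ell| .$$
*Moreover, $|\rho_1|\le\tau_1+(1+\tau_1)\,\mathbb E|\rho_1(A)|$.*

*Proof.* Matrix inversion is convex on positive definite matrices, so $\bar G\ge(I+L(J)/2)^{-1}$. By (11),
$$w_0w_0'+w_1w_1'\le(\kappa-1)I-L(J)\le(\kappa+1)I-2\bar G^{-1}=\omega(\bar G)-I=:D .$$
In particular $D\ge0$, so the spectrum of $\bar G$ lies in $[g_0,1]$. The inequality also gives $(w_0,w_1)=D^{1/2}(v_0,v_1)$ for a two-column matrix $(v_0,v_1)$ of norm at most one.

Append two coordinates on which $\bar G=g_0I$, and hence $D=0$. Use them to complete $v_0,v_1$ to an orthonormal pair. This does not change the $\mu_\ell$, and now
$$v_i'\,\omega(\bar G)\,v_j=\Omega_{ij},\qquad i,j\in\{0,1\}.$$

By (16), there are coefficients $\alpha_\ell$, depending only on $\kappa$ and $k$, such that
$$Q_k(g)=Q_k(g_0)+(\omega(g)-1)\,g\sum_{\ell<k}\alpha_\ell(1-g)^\ell .$$
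Hence $v_0'Q_k(\bar G)v_1=\sum_{\ell<k}\alpha_\ell\mu_\ell$. By Lemma 4 and Cauchy–Schwarz,
$$\big|v_0'(\omega-Q_k)(\bar G)v_1\big|\le\tau_k\sqrt{\Omega_{00}\Omega_{11}} .$$
Combining these facts gives
$$|\rho_1|=\frac{|\Omega_{01}|}{\sqrt{\Omega_{00}\Omega_{11}}}\le\tau_k+\frac{\big|\sum_{\ell<k}\alpha_\ell\mu_\ell\big|}{\sqrt{\Omega_{00}\Omega_{11}}} .$$
The first claim follows because $\Omega\ge I$.

For $k=1$, Lemma 4 gives $Q_1(g_0)=1+\tau_1$ and $Q_1(1)=\kappa(1+\tau_1)$, so $\alpha_0=1+\tau_1$. Parts 1 and 2 of Lemma 1 give $|\mu_0|/\sqrt{\Omega_{00}\Omega_{11}}\le\mathbb E|\rho_1(A)|$. This proves the second claim. ∎

The upper bounds use *block designs*. Take vectors satisfying
$$w_0w_0'+w_1w_1'+\sum_{s=1}^ku_su_s'\le(\kappa-1)I. \tag{17}$$
Let $W$ consist of $w_0$, $w_1$ and $M$ copies of each $u_s/\sqrt M$. Then $p=1+kM$ and (11) holds. If $f_s$ is the omitted fraction of block $s$, then
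$$h=w_0'\Big(I+\sum_sf_su_su_s'\Big)^{-1}w_1 .$$
We also use the cofactor formula for an invertible symmetric tridiagonal matrix indexed by $0,\dots,k$:
$$(T^{-1})_{0k}=(-1)^k\,\frac{\prod_{s=1}^kT_{s-1,s}}{\det T}. \tag{18}$$

**Lemma 6** (Extremal designs). *For $k\ge0$ and $M\ge1$, there is a design with $p=1+kM$, condition number at most $\kappa$, $\rho_1=\tau_k$ and $c_1\le CM^{-2k}$.*

*Proof.* Take the points $g_0,\dots,g_{k+1}$ of Lemma 4. Let $\lambda_s$ be proportional to $\prod_{t\ne s}|g_s-g_t|^{-1}$, with $\sum_s\lambda_s=1$. By the formula for divided differences,
$$\sum_s(-1)^s\lambda_sQ(g_s)=0\quad\text{for every polynomial }Q\text{ of degree at most }k. \tag{19}$$
Thus $v_0=(\sqrt{\lambda_s})_s$ and $v_1=((-1)^s\sqrt{\lambda_s})_s$ are orthonormal.

Put $\tilde G=\operatorname{diag}(g_s)$ and $w_i=(\omega(\tilde G)-I)^{1/2}v_i$ for $i=0,1$. Then $w_0w_0'+w_1w_1'\le\omega(\tilde G)-I$. By (19) and Lemma 4,
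$$\Omega_{00}=\Omega_{11}=\sum_s\lambda_s\omega(g_s),\qquad\Omega_{01}=\sum_s(-1)^s\lambda_s(\omega-Q_k)(g_s)=-\tau_k\Omega_{00}.$$
So $\rho_1=\tau_k$. With (3), this settles $k=0$.

Let $k\ge1$. Since $\omega(g_0)=1$, coordinate $0$ of both $w_i$ vanishes. Delete that coordinate, also from $\tilde G$, and work in $\mathbb R^{k+1}$. Put $\tilde w_i=\tilde G^{1/2}w_i$.

The vector $\tilde w_0$ has no zero entry, and the $g_s$ are distinct. Hence Gram–Schmidt applied to $\tilde w_0,\tilde G\tilde w_0,\dots,\tilde G^k\tilde w_0$ gives an orthonormal basis $e_0,\dots,e_k$. In this basis $\tilde G$ is tridiagonal, with nonzero entries next to the diagonal. By (16) and (19), $\tilde w_0'\tilde G^\ell\tilde w_1=0$ for $\ell<k$. So $\tilde w_0$ is a multiple of $e_0$, and $\tilde w_1$ is a multiple of $e_k$.

The tridiagonal matrix $2(I-\tilde G)$ is positive semidefinite, and it is singular because $g_{k+1}=1$. Its leading $k\times k$ block is positive definite, since a null vector with last coordinate zero would vanish by the three-term recursion. Its Cholesky factorization therefore reads
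$$2(I-\tilde G)=\sum_{s=1}^k\tilde u_s\tilde u_s',\qquad\tilde u_s\in\operatorname{span}(e_{s-1},e_s).$$

Set $u_s=\tilde G^{-1/2}\tilde u_s$. Then $\sum_su_su_s'=2(\tilde G^{-1}-I)=\kappa I-\omega(\tilde G)$, so (17) holds. In the resulting block design $h=\tilde w_0'T^{-1}\tilde w_1$, where
$$T=\tilde G+\sum_sf_s\tilde u_s\tilde u_s'=I+\sum_s\big(f_s-\tfrac12\big)\tilde u_s\tilde u_s' .$$
The first expression gives $T\ge g_0I$. The second, with (18), then gives $|h|\le C\prod_s|f_s-\frac12|$.

The $f_s$ are independent, and $\mathbb E(f_s-\frac12)^4\le3/(16M^2)$. By (3) and Lemma 1(2), $c_1\le\kappa^2\,\mathbb Eh^4/4\le CM^{-2k}$. ∎

**Theorem 7** (Exact worst-case exponent). *Let $\kappa>1$ and $\tau_{k+1}<\rho\le\tau_k$. There is $C=C(\kappa,\rho)$ such that, for all $r\ge2$,*
$$C^{-1}(r\log r)^{-2k}\le\inf_{\mathcal D(\kappa,\rho,r)}c_1\le Cr^{-2k}.$$
*The same bounds hold with $c_1$ replaced by $\frac14\{\mathbb E\log(1-\rho_1(A)^2)\}^2$, the limiting numerator of the first-order index. If $k=0$, then (9) holds throughout the class.*

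*Proof.* By Jensen's inequality and (3),
$$\tfrac14\{\mathbb E\rho_1(A)^2\}^2\le\tfrac14\{\mathbb E\log(1-\rho_1(A)^2)\}^2\le c_1 .$$
For the lower bounds it is therefore enough to show
$$\mathbb E\rho_1(A)^2\ge C^{-1}(r\log r)^{-k}. \tag{20}$$

First suppose $p=r$. Apply Lemma 5 with $k+1$ in place of $k$, followed by Lemmas 3 and 2. This gives
$$0<\rho-\tau_{k+1}\le C(r\log r)^{k/2}\big(\mathbb Eh^2+r^{-k-2}\big)^{1/2}.$$
Since $r^{-k-2}=o((r\log r)^{-k})$, Lemma 1(2) yields (20) for all $r$ beyond a value depending only on $\kappa$ and $\rho$. The remaining $r$ are covered by (5). The case $p<r$ follows by appending zero columns to $W$.

For general $p$, fix the set $A'$ of included irrelevant regressors and replace $(y,x_{\mathbb T})$ by its residuals on $x_{A'}$. The new covariance matrix is a Schur complement of a principal submatrix of $\Sigma$, so its condition number is at most $\kappa$. It has at most $r$ regressors. By (4), its unrestricted partial correlation is at least $\rho$ in absolute value. So (20) holds conditionally on each $A'$, and hence on average.

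For the upper bound when $r>k\ge1$, use Lemma 6 with $M=\lfloor(r-1)/k\rfloor$. In the other cases, use the design with $p=1$ and $\rho_1=\tau_0$, and enlarge $C$.

Finally, (9) follows from the second part of Lemma 5 and $c_1\ge\frac14(\mathbb E|\rho_1(A)|)^4$. ∎

**Corollary 8** (The normalized index). *If $\tau_{k+1}<\rho<\tau_k$, the bounds (8) also hold for $\inf_{\mathcal D(\kappa,\rho,r)}c_1/V_\infty$.*

*Proof.* The lower bound follows from (3). Since $c_1/V_\infty\le1$, the upper bound needs proof only for large $r$.

By continuity, choose $\kappa'\in(1,\kappa)$ whose $k$-th threshold is at least $\rho$. Take the design of Lemma 6 for $\kappa'$, with at most $r-1$ regressors and $c_1\le Cr^{-2k}$. Its eigenvalues lie in $[1/\kappa',1]$.

Add an uncorrelated regressor $x_*$ of unit variance, and replace $y$ by $y+\epsilon x_*$. For a small fixed $\epsilon>0$, the condition number is at most $\kappa'(1+\epsilon)^2/(1-\epsilon)^2\le\kappa$. The value of $\rho_1$ is unchanged, and $c_1$ does not increase.

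Omitting $x_*$ adds $\epsilon^2$ to a residual variance that is at most one. Hence $V_\infty\ge c_*\ge\frac14\log^2(1+\epsilon^2)$. ∎

## Appendix B: Sample size and random inclusion probability

This appendix proves the results of Sections 4.2 and 4.3.

**Theorem 9** (Separation from noise). *Let $\tau_{k+1}<\rho\le\tau_k$, let $n\to\infty$, and let $r=r_n\ge2$. Consider $n$ independent Gaussian observations from designs in $\mathcal D(\kappa,\rho,r)$, with $p\le n/2$ and with $x_p$ independent of all other variables.*

1. *If $n/\{(r\log r)^k\log n\}\to\infty$, then $S_{T1}/S_{Tp}\to\infty$ in probability for every sequence of such designs.*
2. *If $n/(r^k\log n)\to0$ and $n\ge2r+2$, then $S_{T1}/S_{Tp}\to1$ in probability for some sequence of such designs.*

*Proof.* Fix $i$ and $A$. Put $u=\rho_i(A)/\sqrt{1-\rho_i(A)^2}$, so that $|u|\le\sqrt\kappa$, and let $\hat u$ be its sample counterpart.

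The residual cross-product matrix of $(y,x_i)$ is Wishart with $\nu=n-1-|A|\ge n/2$ degrees of freedom. By Bartlett's decomposition, see Anderson (2003, Chapters 4 and 7),
$$\hat u\overset{d}{=}\frac{u\chi_\nu+\mathcal N}{\chi_{\nu-1}},$$
where the two chi variables and the standard normal variable $\mathcal N$ are independent. Hence the fourth moment of $\hat u-u$ is at most $C/n^2$ for large $n$, uniformly in $A$ and in the design.

Let $\Lambda=\log(1+u^2)=-\log(1-\rho_i(A)^2)$, with sample counterpart $\hat\Lambda$. The map $u\mapsto\sqrt{\log(1+u^2)}$ is 1-Lipschitz. Taking norms over specifications, Markov's inequality gives $\|\hat\Lambda^{1/2}-\Lambda^{1/2}\|_4=O_P(n^{-1/2})$. Since $\|\Lambda\|_2=2\sqrt{c_i}$, the triangle inequality gives
$$\|n\hat\Lambda\|_2^{1/2}=(2n\sqrt{c_i})^{1/2}+O_P(1).$$

By (1),
$$\frac{2n\sigma_{Ti}}{\log n}=\Big\|\frac{n\hat\Lambda}{\log n}-1\Big\|_2 .$$
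This tends to $1$ in probability if $n\sqrt{c_i}/\log n\to0$, and to infinity if $n\sqrt{c_i}/\log n\to\infty$.

As $c_p=0$, part 1 follows from Theorem 7. For part 2, the hypothesis forces $k\ge1$ and $r\to\infty$. Use Lemma 6 with $M=\lfloor(r-1)/k\rfloor$, and append a zero column to $W$. ∎

Let $\mathbb E^*$ denote the average with a uniformly distributed inclusion probability. The Shapley share of $x_1$ is the $\mathbb E^*$-average of the increase in the population $R^2$ when $x_1$ is added.

**Theorem 10** (Sharp dimension-free bound). *Let $\kappa>1$ and $0<\rho\le\tau_0$. Over all designs with condition number at most $\kappa$ and $|\rho_1|\ge\rho$, the infimum of $c_1^*$ has order $\rho^4/\log^2(e/\rho)$. The infimum of the Shapley share has order $\rho^2/\log^2(e/\rho)$. All constants depend only on $\kappa$.*

*Proof.* The increase in $R^2$ lies between $\rho_1(A)^2/\kappa$ and $\rho_1(A)^2$. By (3) and Lemma 1(2), it suffices to show that $\inf\mathbb E^*|h|^\nu\asymp\rho^\nu/\log^2(e/\rho)$ for $\nu\in\{2,4\}$.

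Let $\mathcal L_s$ be the Legendre polynomials, and define
$$K_d(\xi)=(d+1)^{-2}\sum_{s=0}^d(2s+1)\mathcal L_s(1-2\xi).$$
Then $K_d(0)=1$, $|K_d|\le1$ on $[0,1]$, and $\int_0^1K_d^2=(d+1)^{-2}$. For every polynomial $Q$ of degree at most $d$, orthogonality gives
$$Q(0)=(d+1)^2\int_0^1QK_d,\qquad\text{and hence}\qquad Q(0)^2\le(d+1)^2\int_0^1Q^2. \tag{21}$$

*Lower bound.* Let $\psi(\xi)$ be the mean of $h$ when each index is omitted independently with probability $\xi$. Then $|\psi(0)|\ge\rho$. By Jensen's inequality, $\mathbb E^*|h|^\nu\ge\|\psi\|_\nu^\nu$, with the norm taken on $[0,1]$.

By Lemma 1(4), $\psi$ is uniformly within $\kappa e^{-d/\kappa}$ of a polynomial $Q$ of degree at most $d$. Applying (21) to $Q^{\nu/2}$, which has degree at most $2d$, gives
$$\rho\le(2d+1)^{2/\nu}\big(\|\psi\|_\nu+2\kappa e^{-d/\kappa}\big).$$
Choose $d\le C\log(e/\rho)$ such that $2\kappa(2d+1)e^{-d/\kappa}\le\rho/2$. Then $\|\psi\|_\nu^\nu\ge(\rho/2)^\nu(2d+1)^{-2}$, as required.

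*Upper bound.* Since $|h|\le\kappa$, only small $\rho$ needs proof. Put $\epsilon=\min\{1/8,(\kappa-1)/10\}$. Let $d\ge1$ be the largest integer with $\epsilon(\epsilon/4)^d\ge\kappa\rho$, so that $d\asymp\log(e/\rho)$.

By (21), $K_d$ is orthogonal to polynomials of lower degree under the weight $\xi$. Its zeros $z_1,\dots,z_d$ therefore lie in $(0,1)$. Its leading coefficient has modulus $(2d+1)\binom{2d}{d}/(d+1)^2\le4^d$, so $\prod_sz_s\ge4^{-d}$.

In $\mathbb R^{d+1}$, with standard basis $e_0,\dots,e_d$, define
$$\tilde u_s=\sqrt\epsilon\,(e_{s-1}+e_s),\qquad T(f)=I+\sum_{s=1}^d(f_s-z_s)\tilde u_s\tilde u_s' .$$
Since $\sum_s\tilde u_s\tilde u_s'\le4\epsilon I$, one has $I/2\le T(0)\le I$. Also $T(f)\ge T(0)$ for $f\in[0,1]^d$. For $0<\eta\le1$, set
$$u_s=T(0)^{-1/2}\tilde u_s,\qquad w_0=\eta\sqrt\epsilon\,T(0)^{-1/2}e_0,\qquad w_1=\sqrt\epsilon\,T(0)^{-1/2}e_d .$$
The left side of (17), with $d$ blocks, is at most $5\epsilon T(0)^{-1}\le(\kappa-1)I$. By (18), the block design satisfies
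$$|h|=\eta\,\epsilon^{d+1}\,\frac{\prod_s|f_s-z_s|}{\det T(f)} .$$

At $f=0$ this is at least $\eta\epsilon(\epsilon/4)^d$. We can thus choose $\eta$ so that $|h(\varnothing)|=\kappa\rho$, which ensures $|\rho_1|\ge\rho$. Since $\det T(f)\ge\det T(0)$,
$$|h|\le\kappa\rho\prod_s|1-f_s/z_s| .$$
As $M\to\infty$, every $f_s$ converges in probability to the omission probability $\xi$. By bounded convergence,
$$\limsup_{M\to\infty}\mathbb E^*|h|^\nu\le(\kappa\rho)^\nu\int_0^1|K_d|^\nu\le\frac{(\kappa\rho)^\nu}{(d+1)^2}.\qquad∎$$
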